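# On the Size of the Privacy-Robustness Cross Term in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed learning algorithm may have to hide each worker's records from the server while tolerating adversarial workers. Allouah et al. (2023) bounded the resulting error by a privacy term, a robustness term and a cross term, but their lower bound never exceeds the sum of the two separate costs. We determine the cross term under the spectral heterogeneity bound used in their convergence analysis. For $n$ workers, $f$ of them adversarial, with $m$ records each in dimension $d$, it is
$$\frac{f^2}{n^2}\cdot\frac{\min\{d,\ \varepsilon m,\ \log(1/\delta)\}}{\varepsilon^2m^2\log n}.$$
Under mild conditions on the parameters, our bounds on the total error match within a factor $\log n$. They match within a constant outside a transition window, and they cover pure privacy and fully interactive protocols. As a consequence, the two requirements can conflict polynomially: there are problems where each one alone costs $\Theta(m^{-2})$, while both together cost $\Theta(1/(m\log m))$.

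## 1 Introduction

In server-based distributed learning, $n$ workers keep their datasets and help a server minimize the average loss. Two threats arise when these parties do not trust each other.

**Privacy.** Messages computed from a dataset leak information about its records. If the server is untrusted, each worker's whole conversation should be $(\varepsilon,\delta)$-differentially private (DP) with respect to each of its $m$ records.

**Robustness.** Up to $f$ unidentified workers may send arbitrary messages. The server should still minimize the loss of the others.

**Integrating privacy and robustness.** Write $\alpha=f/n$ and $s=\varepsilon m$. For smooth strongly convex losses with bounded gradients, Allouah et al. (2023) achieve the error
$$O\Big(\frac{d\log(1/\delta)}{ns^2}+\alpha\,\frac{\log(1/\delta)}{s^2}+\alpha\,\Gamma^2\Big).\tag{1}$$
Here $\Gamma^2$, their $G^2_{\rm cov}$, bounds the largest eigenvalue of the covariance of the honest workers' gradients. Their Corollary 5.1 relaxes it to the trace $G^2$.

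Their lower bound is $\widetilde\Omega\big(d/(ns^2)+\alpha/s^2+\alpha G^2\big)$ and assumes $G\ge1$. For $s\geq1$, its middle term is at most its last term. It therefore leaves open how much more the two requirements cost together than apart.

### 1.1 Contributions

**Main results.** With $\log(1/0)=\infty$, define
$$K=\min\{d,\ s,\ \log(1/\delta)\},\qquad S=\frac{dK}{ns^2}+\min\{\alpha\Gamma^2,\alpha^2\},\qquad X=\frac{\alpha^2K}{s^2}.\tag{2}$$
Suppose that $K$ is at least logarithmic in $nm$, that $\Gamma\ge K/(s\sqrt{\min\{n,d\}})$, and that $\alpha$ is bounded away from $1/2$. We prove that the minimax error $\mathcal R$ satisfies
$$\min\Big\{1,\ S+\frac{X}{\log(2n)}\Big\}\ \lesssim\ \mathcal R\ \lesssim\ \min\Big\{1,\ S+\frac{X}{\log(e+X/S)}\Big\}.\tag{3}$$
The quantity $S$ is the sum of the optimal errors under each requirement alone. The two sides of (3) agree up to constants when $X\le S$, and when $X\ge n^{\gamma}S$ for a fixed $\gamma>0$.

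The factor $K$ in the cross term can be polynomially large. For $\varepsilon=1$, $\delta=0$, $d=m^2$, $n=m^3$, $f=\lfloor n/4\rfloor$ and $\Gamma=1/m$, the optimal errors are as follows.

| Privacy only | Robustness only | Both |
|---|---|---|
| $\Theta(m^{-2})$ | $\Theta(m^{-2})$ | $\Theta(1/(m\log m))$ |

The earlier cross term $\alpha/s^2$ is only $\Theta(m^{-2})$ here.

**Independent contributions.** The upper bound improves each term of (1) and extends it to $\delta=0$. Our bounds also show that the factor $\log(1/\delta)$ in the first term of (1), about which Allouah et al. asked, is necessary until it reaches $\min\{d,s\}$, and no further. Finally, we show that a smaller but unbounded separation persists when all honest means coincide.

### 1.2 Overview of Proof Techniques

**Lower bound.** Each worker holds about $K/\varepsilon$ copies of a random sign vector with a hidden bias $p$. Privacy makes the worker's log-likelihood $O(\sqrt K)$-Lipschitz in $p$. For random $p$, this log-likelihood concentrates, and the adversarial workers can cancel its fluctuations. Knowing the direction of $p$ would let the server ask a much better question, but the attack keeps this direction hidden through any number of rounds.

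**Upper bound.** We construct a private message that is almost exactly Gaussian with variance $O(K/s^2)$, even for $\delta=0$. Adversarial workers can add points but cannot delete honest ones. By Sudakov's inequality, the means consistent with the messages are then covered by $M$ balls of radius $O(\sqrt{X/\log M})$. A second round of scalar queries selects a good ball.

### 1.3 Prior Work

Cheu et al. (2021) studied manipulation of non-interactive protocols with $m=1$; see also Acharya et al. (2021). For Euclidean means, they obtained the dimension-free cross term $\widetilde\Theta(\alpha^2/\varepsilon^2)$. Their attack on frequency estimation combines a random perturbation with concentration, and it is the closest ancestor of ours.

Allouah et al. (2025) gave an efficient aggregation rule that attains (1), and studied workers with shared secrets. Islamov et al. (2026) proved upper bounds under weaker assumptions. Boudou et al. (2026) analyzed the stability of a specific algorithm. Ng et al. (2026) treated Gaussian and heavy-tailed models with contaminated batches, up to polylogarithmic factors. Sharma et al. (2026) proved an additive lower bound for a trusted server. Without adversaries, rates up to logarithms are due to Lowy and Razaviyayn (2023). We know of no earlier Euclidean lower bound in which the cross term grows polynomially with $\min\{d,s\}$.

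We use several known ideas:

- record duplication (Steinke and Ullman, 2016) and fingerprinting (Bun et al., 2017);
- the product form of transcripts (Bar-Yossef et al., 2004) and information bounds for local privacy (Duchi and Rogers, 2019);
- averaging over translated datasets (Bhaskara et al., 2012);
- the exponential and norm-based mechanisms (McSherry and Talwar, 2007; Hardt and Talwar, 2010);
- M-estimation (Huber, 1964) and the trade-off between list size and accuracy for Gaussian means (Chen et al., 2025).

### 1.4 Paper Outline

Section 2 sets up the problem and Section 3 states the lower bound. Sections 4 and 5 give the algorithm and its error. Section 6 lists open questions. Full proofs are in the appendices.

## 2 Problem Statement

Worker $i$ holds $D_i\in\mathcal X^m$ and has the loss $\mathcal L_i(\theta)=\frac1m\sum_{x\in D_i}\ell(\theta;x)$ on a closed convex set $\Theta\subseteq\mathbb R^d$. A protocol has any finite number of rounds. Workers have independent private coins and communicate only with the server.

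### 2.1 Robustness

An unknown set $H$ of $n-f$ honest workers is fixed before the execution, with $f<n/2$. The other workers may collude and may observe all messages. Let $\mathcal L_H=\frac1{|H|}\sum_{i\in H}\mathcal L_i$.

**Definition 2.1.** A protocol is *$(f,\varrho)$-robust* if its output satisfies $\mathbb E[\mathcal L_H(\hat\theta)-\min_\Theta\mathcal L_H]\le\varrho$ for every $H$, all admissible datasets and every adversary.

### 2.2 Differential Privacy

**Definition 2.2.** A protocol is *$(\varepsilon,\delta)$-DP* if each worker's conversation $Z_i$ satisfies
$$\mathbb P_{D_i}(Z_i\in E)\le e^\varepsilon\,\mathbb P_{D_i'}(Z_i\in E)+\delta$$
for all events $E$, all $D_i,D_i'\in\mathcal X^m$ differing in one record, and all datasets of the other workers.

Our lower bounds use this inequality only for executions in which everyone follows the protocol. Our algorithm satisfies it whatever the other workers do.

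### 2.3 Assumptions

**Assumption 2.1 (Bounded gradient).** $\|\nabla\ell(\theta;x)\|\le C$ on $\Theta\times\mathcal X$.

**Assumption 2.2 (Spectral heterogeneity).** For a known $\Gamma\in[0,1]$, all $\theta\in\Theta$ and all unit vectors $v$,
$$\frac1{|H|}\sum_{i\in H}\langle v,\nabla\mathcal L_i(\theta)-\nabla\mathcal L_H(\theta)\rangle^2\le C^2\Gamma^2 .$$

**Assumption 2.3 (Parameter range).** $0<\varepsilon\le1$, $\delta\ge0$ and $K\ge2\log(nm)+K_0$, where $K_0$ is a large absolute constant.

The core task is *mean estimation*. Records lie in the unit ball, $\bar x_i$ is the mean of $D_i$, and $\bar x_H$ is the average of the honest means. Datasets are admissible if
$$\frac1{|H|}\sum_{i\in H}(\bar x_i-\bar x_H)(\bar x_i-\bar x_H)^\top\preceq\Gamma^2I .$$
We let $\mathcal R$ be the infimum, over $(\varepsilon,\delta)$-DP protocols, of the worst-case value of $\mathbb E\|\hat\theta-\bar x_H\|^2$.

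Consider the loss $\frac\mu2\|\theta-\frac C{2\mu}x\|^2$ on the ball of radius $C/(2\mu)$. It is $\mu$-smooth and $\mu$-strongly convex, and it satisfies Assumptions 2.1 and 2.2 on admissible datasets. Hence no private protocol for smooth strongly convex learning has $\varrho<C^2\mathcal R/(8\mu)$.

The notation $\lesssim$ hides absolute constants. In upper bounds we assume $n\ge(2+\eta)f$, and constants may depend on $\eta>0$.

## 3 Lower Bound

Let $\Gamma_0=K/(s\sqrt{\min\{n,d\}})$.

**Theorem 3.1.** *Let Assumption 2.3 hold, $0\le f<n/2$ and $\Gamma\ge\Gamma_0$. Then*
$$\mathcal R\gtrsim\min\Big\{1,\ \frac{dK}{ns^2}+\frac{\alpha^2K}{s^2\log(2n)}+\min\{\alpha\Gamma^2,\alpha^2\}\Big\}.$$

The theorem is the combination of Propositions 3.1–3.3 below.

**Comparison with prior work.** Proposition 3.3 of Allouah et al. (2023) has a factor $\log(1/\delta)$ in its cross term. However, it concerns errors $O(\alpha)$ on a class where robustness alone forces error $\Omega(\alpha)$. That class also contains records of norm about $\alpha^{-1/2}$. We use one gradient bound for both the lower and the upper bound, which is why $\alpha^2$ appears.

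**Discussion on assumptions.** Since $K\le s$, we have $\Gamma_0\le1/\sqrt{\min\{n,d\}}$. The value $\Gamma=1$ leaves heterogeneity unrestricted and corresponds to the regime $G\ge1$ of Allouah et al. We need neither their condition $\varepsilon=O(1/\sqrt{n\log m})$ nor a lower bound on $\delta$. We do need $d$, $s$ and $\log(1/\delta)$ to be at least logarithmic in $nm$.

### 3.1 Case I: Non-adversarial Setting

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1, $\mathcal R\gtrsim\min\{1,dK/(ns^2)\}$, even if all workers follow the protocol.*

*Sketch of proof.* A vector repeated $O(K/\varepsilon)$ times leaks $O(K)$ nats through each worker that holds it. The fingerprinting identity converts this into an error bound.

### 3.2 Case II: No Privacy

**Proposition 3.2.** *Every protocol, private or not, has worst-case error at least $\frac14\min\{\alpha\Gamma^2,\alpha^2\}$.*

This is the known two-point bound (Karimireddy et al., 2022; Sharma et al., 2026).

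### 3.3 Case III: Adversarial Setting

**Proposition 3.3.** *Under the hypotheses of Theorem 3.1, $\mathcal R\gtrsim X/\log(2n)$.*

*Sketch of proof.* We draw the bias $p$ from a cube of side about $\alpha/\sqrt{K\log n}$. With high probability, this changes each worker's likelihood by a factor $1\pm O(\alpha)$. The adversary then makes the whole transcript look as if $p=0$.

A version of this attack needs no heterogeneity, so it also applies under any bound on the trace. It does not use Assumption 2.3.

**Proposition 3.4.** *Let $\delta=\Gamma=0$, $1\le f<n/2$ and $\varepsilon\le\alpha/80$. If $d':=\min\{d,\lfloor\frac15\log s\rfloor\}\ge8\log(100n)$, then $\mathcal R\gtrsim\alpha^2d'/(s^2\log n)$.*

For example, take $d=\lfloor\frac15\log s\rfloor$, $n=d^2$, $f=\lfloor n/4\rfloor$ and $\varepsilon=10^{-3}$. Robustness alone is free. Privacy alone costs $O(d^2/(ns^2))=O(s^{-2})$, by the Laplace mechanism. Together they cost $\Omega(s^{-2}\log s/\log\log s)$.

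## 4 Our Algorithm

### 4.1 Description

Suppose $\mathcal L_H$ is $L$-smooth and $\mu$-strongly convex, and let $\zeta=\mu/(4L)$.

**Algorithm 1.** Start from any $\theta_0\in\Theta$. For $t=0,\dots,T-1$, set
$$w=w_t=\frac\zeta8\Big(1-\frac\zeta8\Big)^{T-1-t},\qquad \sigma=\frac{32\sqrt K}{s\,w^{3/2}},$$
and do the following.

1. The server broadcasts $\theta_t$. Each honest worker forms the $m$ vectors $\nabla\ell(\theta_t;x)/C$, whose mean we denote by $\bar x_i$.
2. The worker applies the randomizer of Lemma 4.1 to these vectors, with parameters $(w\varepsilon,w\delta,K/w)$. It sends the result $y_i$.
3. The server may *probe* each worker with one unit vector $u$. The worker returns $\langle u,\bar x_i\rangle$ plus Laplace noise of scale at least $\sigma/\sqrt K$.
4. The server computes an aggregate $R_t$ and sets $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\frac{C}{2L}R_t\big)$.

The output is $\theta_T$.

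### 4.2 Privacy

**Lemma 4.1.** *Let $(\varepsilon,\delta,K')$ satisfy $\varepsilon\le1$, $K'\ge1$ and $K'\ge\min\{d,\varepsilon m,\log(1/\delta)\}$. Put $\sigma=32\sqrt{K'}/(\varepsilon m)$. There is an $(\varepsilon/2,\delta)$-DP randomizer whose output, on any $m$ points of the unit ball with mean $\bar x$, is within total variation $e^{-6K'}$ of $\mathcal N(\bar x,\sigma^2I)$.*

**Theorem 4.1.** *Under Assumptions 2.1 and 2.3, Algorithm 1 is $(\varepsilon,\delta)$-DP.*

### 4.3 Convergence

**Theorem 4.2.** *Let Assumption 2.1 hold. If $\mathbb E\|R_t-\bar x_H\|^2\le w_t^{-3}E$ at every step, then*
$$\mathbb E\big[\mathcal L_H(\theta_T)-\min_\Theta\mathcal L_H\big]\lesssim\frac{C^2}\mu\Big(e^{-\zeta T}+\frac{L^3}{\mu^3}E\Big).$$

## 5 Upper Bound and Tightness

### 5.1 Robust Aggregation: List and Probe

Fix a $\frac12$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$. Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Let $\mathrm{clip}_B$ be the projection onto $[-B,B]$, and let $\gamma_\theta=\mathcal N(\theta,\sigma^2I)$. The constants $C_1,C_2,C_3,M_0$ below are large, are chosen in this order, and depend only on $\eta$.

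**Locate.** For each $v\in\mathcal V$, compute a number $z_v$ as follows.

- If $\Gamma^2\ge\alpha$, let $z_v=\frac1n\sum_i\mathrm{clip}_B\langle v,y_i\rangle$, with $B=1+\sigma\sqrt{2K}$.
- Otherwise, let $z_v$ be the root $z$ of $\sum_i\psi\big((\langle v,y_i\rangle-z)/B\big)=0$, with $B=C_1\big(\sigma+\sigma\sqrt{d/n}+\Gamma/\sqrt\alpha\big)$.

Let $\theta^\circ$ minimize $\max_v|z_v-\langle v,\theta\rangle|$. Put $M=\lfloor(X/S)^{1/8}\rfloor$. If $M<M_0$, return $\theta^\circ$.

**List.** Call $\theta$ *plausible* if $\|\theta-\theta^\circ\|\le C_2\alpha\sigma$ and
$$\tfrac1n\,\#\{i:y_i\in A\}\ge(1-\alpha)\gamma_\theta(A)-\alpha/M\tag{4}$$
for every intersection $A$ of at most $M$ open halfspaces. Take a maximal list of plausible points with pairwise distances at least $r=C_3\alpha\sigma/\sqrt{\log M}$. If the list is empty, return $\theta^\circ$. If it has one point, return that point.

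**Probe.** Each pair of listed points defines a unit direction $u$. Assign each worker independently to a uniformly random pair. Probe it in that direction with noise scale $\lambda=\sigma/\sqrt{\log M}$, which is allowed because $M\le n\le e^K$. Let $\tilde z_u$ be a median of the replies for that pair, or $0$ if there are none. Return the listed point that minimizes $\max_u|\tilde z_u-\langle u,\theta\rangle|$.

The aggregate $R$ is the projection of the returned point onto the unit ball. Define
$$U=S+\frac X{\log(e+X/S)}.$$

**Proposition 5.1.** *Let Assumption 2.3 hold, $n\ge(2+\eta)f$ and $w\in(0,1]$. For every $\Gamma\in[0,1]$, all admissible datasets and every adversary, $\mathbb E\|R-\bar x_H\|^2\lesssim w^{-3}U$.*

**Computational complexity.** As described, the rule takes time at least exponential in $d$. We use it to identify the optimal error and make no claim of efficiency.

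### 5.2 Upper Bound

**Corollary 5.1.** *Let Assumption 2.3 hold and $n\ge(2+\eta)f$.*

1. *We have $\mathcal R\lesssim\min\{1,U\}$, and two rounds suffice.*
2. *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal L_H$ be $L$-smooth and $\mu$-strongly convex. Then there is an $(\varepsilon,\delta)$-DP and $(f,\varrho)$-robust protocol with $\varrho\lesssim\frac{C^2}\mu\frac{L^3}{\mu^3}\min\{1,U\}$.*

*Proof.* If $U\ge1$, return any fixed feasible point. Otherwise, the first claim is Proposition 5.1 with $w=1$; its privacy is the single-step bound in the proof of Theorem 4.1. The second claim follows from Proposition 5.1 and Theorems 4.1 and 4.2, with $T=\lceil\zeta^{-1}\log(1/U)\rceil$. ∎

**Tightness.** Theorem 3.1 and Corollary 5.1 give (3), for mean estimation and for losses with bounded condition number. The two sides differ by at most $O(\log(2n))$. They differ by $O(1)$ if $X\le S$, and by $O(1/\gamma)$ if $X\ge n^\gamma S$.

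In the example of Section 1.1, we have $K=m$, $\Gamma=\Gamma_0$, $S\asymp m^{-2}$ and $X\asymp m^{-1}\asymp n^{1/3}S$. This gives the last entry of the table. The first entry is (3) with $f=0$. The second follows from Proposition 3.2 and from the aggregation rule of Allouah et al. (2023, Proposition 5.1), which has error $O(\alpha\Gamma^2)$ on exact means.

## 6 Conclusions and Future Work

Privacy and robustness together can cost polynomially more than the sum of their separate costs. The excess is governed by the same quantity $K$ as the cost of privacy, but it decays only logarithmically with the number of workers.

Several questions remain open. We do not determine the logarithmic factor when $S\ll X\le n^{o(1)}S$, nor the full rate when $\Gamma<\Gamma_0$. Our dependence on $L/\mu$ is worse than that of Allouah et al. (2023). We also do not know whether our rate is attainable in polynomial time.

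## Organization of the Appendix

Appendix A proves the lower bounds. Appendices B, C and D analyze aggregation, privacy and convergence. We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018), in which $\xi$ is a standard Gaussian vector.

- **(F1)** If $g$ is $\varsigma$-Lipschitz, then $Y=g(\xi)-\mathbb Eg(\xi)$ satisfies $\mathbb Ee^{tY}\le e^{t^2\varsigma^2/2}$ for all $t$.
- **(F2)** (Sudakov.) If $u_1,\dots,u_M$ have pairwise distances at least $r$, then $\mathbb E\max_j\langle u_j,\xi\rangle\gtrsim r\sqrt{\log M}$.
- **(F3)** Take $n$ independent points and a class of VC dimension $V$. With probability $1-e^{-t}$, all empirical frequencies are within $O(\sqrt{(V+t)/n})$ of their expectations. Intersections of $M\geq2$ halfspaces have $V=O(dM\log M)$ (Blumer et al., 1989).
- **(F4)** An $n\times d$ matrix with independent centered entries in $[-2,2]$ has operator norm $O(\sqrt{\max\{n,d\}})$ with probability $1-e^{-d}$.

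## A Lower Bounds

### A.1 Transcripts

Let $Z$ contain all conversations and the server's output. Each construction below uses a finite family of datasets. For each message of worker $i$, take as reference kernel the average, over this family, of the message's conditional law given the conversation so far.

We describe a *strategy* of worker $i$ by $q_i(z)$, the product of the densities of its messages with respect to the reference kernels. This depends only on that worker's conversation. The law of $Z$ is
$$\prod_iq_i(z)\,\nu(dz),\tag{5}$$
where $\nu$ is the law under the reference kernels. Mixing a worker's strategies averages its $q_i$.

Two consequences follow. First, independent datasets remain independent given $Z$. Second, all of $Z$ is $(\varepsilon,\delta)$-DP with respect to $D_i$. Indeed, the worst event $\{q_i(z|D_i)>e^\varepsilon q_i(z|D_i')\}$ depends only on $Z_i$.

**Lemma A.1 (Simulation).** *Let $q_i,q_i'$ be strategies and $a\in(0,1)$. Corrupt each worker independently with probability $a$, and let the others use $q_i$. The corrupted workers have strategies under which the law of $Z$ is within total variation*
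$$\sum_i\int\big((1-a)q_i-q_i'\big)_+\prod_{j\ne i}q_j'\,d\nu\tag{6}$$
*of $\prod_iq_i'\,\nu$.*

*Proof.* Put $g=q_i'-(1-a)q_i$ on partial conversations. It starts at $a$. Integrating $g(z,y)$ over the next message $y$ gives $g(z)$, so $\int g_+(z,\cdot)\ge g_+(z)$.

A corrupted worker draws $y$ with density proportional to $g_+(z,y)$. By induction, this is well defined along its own executions, and its strategy $q_i^*$ satisfies $aq_i^*\le g_+$. Hence the mixed strategy $\tilde q_i=(1-a)q_i+aq_i^*$ satisfies $\tilde q_i-q_i'\le((1-a)q_i-q_i')_+$. Finally,
$$\Big(\prod_iq_i'-\prod_i\tilde q_i\Big)_+\le\sum_i(q_i'-\tilde q_i)_+\prod_{j\ne i}q_j'.$$
The $i$th term has the same integral as $(\tilde q_i-q_i')_+\prod_{j\ne i}q_j'$, because both strategies give probability laws. ∎

We always take $a=\alpha/10$. By Markov's inequality, more than $f$ workers are corrupted with probability at most $0.1$. If fewer are, we complete the adversarial set with the first uncorrupted workers, who follow the protocol.

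To bound (6), we use the following estimate. If $Y$ is as in (F1) and $\varsigma^2\le a$, then
$$\mathbb E(e^{Y-a}-1)_+\le e^{-a^2/(2\varsigma^2)}.\tag{7}$$
It follows from $(e^x-1)_+\le e^{tx}$ with $t=a/\varsigma^2\ge1$.

### A.2 Hard Datasets

Fix a small absolute constant $c$, and then take $K_0$ large. Set
$$b=\lfloor cK/\varepsilon\rfloor\le m,\qquad k=b\varepsilon,\qquad \delta_b=be^k\delta .$$
Then $k\ge1$ and $cK/2\le k\le cK$. By group privacy, $Z$ is $(k,\delta_b)$-DP for changes of $b$ records of one worker. Assumption 2.3 gives
$$nme^k\delta\le e^{-K_0/2}\le10^{-3},\qquad e^{-d}\le e^{-K_0}(nm)^{-2}.\tag{8}$$

Let $\pi_p$ be the product law on $\{\pm1\}^d$ with mean $p$. Let $D(v)$ consist of $b$ copies of $v/\sqrt d$ and $m-b$ zeros, so that its mean is $\frac k{s\sqrt d}v$.

Suppose worker $i$ holds $D(v_i)$, with independent $v_i\sim\pi_p$. Apply (F4) to the matrix with rows $v_i-p$. With probability $1-e^{-d}$, for every $H$, the covariance of the honest means has norm $O\big(k^2/(s^2\min\{n,d\})\big)$. For small $c$ this is at most $\Gamma_0^2$, so the datasets are admissible.

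If a law $\pi'$ satisfies $\pi'\le e^J\pi_p$, then
$$\|\mathbb E_{\pi'}v-p\|\le\sqrt{2J}.\tag{9}$$
Indeed, Jensen's inequality and Hoeffding's lemma give $t\,\mathbb E_{\pi'}\langle u,v-p\rangle\le J+t^2/2$ for every unit $u$ and every $t>0$.

**Lemma A.2.** *Let $v\sim\pi_p$ and $Z\sim P_v$. Suppose a law $Q$ satisfies $P_v(E)\le e^JQ(E)+\beta$ for all $v$ and $E$. Then every $F=F(Z)\in[-2,2]^d$ satisfies*
$$\mathbb E\langle F,v-p\rangle\le\sqrt{2(J+1)\,\mathbb E\|F\|^2}+4d\beta .$$

*Proof.* Write $\min\{P_v,e^JQ\}=\omega(v,z)Q(dz)$, and let $\bar\omega=\mathbb E_v\omega$. The rest of $P_v$ has mass at most $\beta$, so it contributes at most $4d\beta$.

By (9), the main part contributes at most $\mathbb E_Q\big[\bar\omega\|F\|\sqrt{2\log(e^J/\bar\omega)}\big]$. Now apply Cauchy–Schwarz, using $\mathbb E_Q[\bar\omega\|F\|^2]\le\mathbb E\|F\|^2$, $\mathbb E_Q\bar\omega\le1$ and $\bar\omega\log(1/\bar\omega)\le1$. ∎

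### A.3 Case I: Proof of Proposition 3.1

Let $p$ be uniform on $[-1,1]^d$. Given $p$, draw independent $v_1,\dots,v_N\sim\pi_p$, and put $\Xi=\sum_l(v_l-p)$. Let $\hat p\in[-1,1]^d$ be any randomized function of the $v_l$. Then $\mathbb E[\hat p_j\Xi_j|p]=(1-p_j^2)\,\partial_j\mathbb E[\hat p_j|p]$. Integration by parts gives the fingerprinting identity
$$\mathbb E\langle\hat p,\Xi\rangle=2\,\mathbb E\langle\hat p,p\rangle.\tag{10}$$
Below, $\hat p$ is the protocol's output, rescaled and projected onto the cube. Let $c_1=10^{-4}$.

**First case: $nk\ge c_1d$.** Take $N=n$ and give $D(v_i)$ to worker $i$. Let $F_i=\mathbb E[v_i-p\,|\,Z,p]$ and $\iota_i=\mathbb E\|F_i\|^2=\mathbb E\langle F_i,v_i-p\rangle$.

Condition on $p$ and the other vectors. Apply Lemma A.2, with $Q$ the law of $Z$ when worker $i$ holds only zeros. After averaging, $\iota_i\le2\sqrt{k\iota_i}+4d\delta_b$, so $\iota_i\le4k+8d\delta_b$.

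For $i\ne j$, conditional independence gives $\mathbb E\langle F_i,F_j\rangle=\mathbb E\langle v_i-p,v_j-p\rangle=0$. With (8), this yields
$$\mathbb E\big\|\mathbb E[\Xi|Z,p]\big\|^2\le4nk+d .$$
Put $\mathcal E=\mathbb E\|\hat p-p\|^2$. By (10) and Cauchy–Schwarz,
$$d/3-\mathcal E\le2\,\mathbb E\langle\hat p,p\rangle=\mathbb E\langle\hat p-p,\Xi\rangle\le\sqrt{\mathcal E(4nk+d)} .$$
Hence $\mathcal E\gtrsim d^2/(nk)$, with a constant independent of $c$.

The average $\bar v_H$ of the honest vectors satisfies $\mathbb E\|\bar v_H-p\|^2\le2d/n$. This is at most $\mathcal E/4$, because $k\le cd$. So $\mathbb E\|\hat p-\bar v_H\|^2\ge\mathcal E/4$. Rescaling and discarding inadmissible datasets gives
$$\mathcal R+4e^{-d}\gtrsim\frac{k^2}{s^2d}\cdot\frac{d^2}{nk}=\frac{dk}{ns^2}.$$
The term $4e^{-d}$ is negligible by (8).

**Second case: $nk<c_1d$.** Take $N=\min\{\lfloor m/b\rfloor,\lfloor\sqrt{c_1d/(nk)}\rfloor\}\ge1$. Give every worker the same dataset, with $b$ copies of each $v_l/\sqrt d$ and zeros elsewhere. These datasets are admissible.

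Fix $l$, and let $E_i$ be the event that $q_i(z)$ exceeds $e^{k+1}$ times its value when the $l$th block is replaced by zeros. Group privacy gives $\mathbb P(E_i)\le e^{-1}\mathbb P(E_i)+\delta_b$, so $\mathbb P(E_i)\le2\delta_b$. By (5), Lemma A.2 applies to $v_l$ with $J=n(k+1)$ and $\beta=2n\delta_b$, where $Q$ has this block zeroed at all workers. Summing over $l$ and using (8),
$$\mathbb E\langle\hat p,\Xi\rangle\le N\sqrt{6nkd}+8dNn\delta_b\le d/18 .$$
For $\bar v=p+\Xi/N$, identity (10) gives $\mathbb E\langle\hat p,\bar v\rangle\le d/12$. Therefore $\mathbb E\|\hat p-\bar v\|^2\ge\mathbb E\|\bar v\|^2-d/6\ge d/6$, and
$$\mathcal R\ge\tfrac16(Nb/m)^2\gtrsim\min\{1,dk/(ns^2)\}.\qquad∎$$

### A.4 Case II: Proof of Proposition 3.2

Assume $f\ge1$. Give $n-f$ workers only zeros, and give the other $f$ only copies of a vector $x$ with
$$\|x\|^2=\min\{1,\Gamma^2(n-f)/f\}.$$
Everyone follows the protocol. The honest set could be the first group. It could also be the second group together with $n-2f$ workers of the first. Both choices are admissible, and their means are $f\|x\|/(n-f)$ apart. One of the two errors is at least a quarter of the square of this distance. ∎

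### A.5 Case III: Proof of Proposition 3.3

Assume $f\ge1$, and set $\rho=a/\sqrt{18k\log(400n)}\le\frac12$. It suffices to prove $\mathcal R\gtrsim k^2\rho^2/s^2$. If $n\rho^2<2000$, this follows from Proposition 3.1, because $k\le\min\{d,s\}$. So assume $n\rho^2\ge2000$.

Draw $p$ uniformly from $[-\rho,\rho]^d$, and give worker $i$ the dataset $D(v_i)$ with independent $v_i\sim\pi_p$. Let $q_i^p$ be the resulting strategy. Since $\mathbb E_p\pi_p=\pi_0$, we have $\mathbb E_pq_i^p=q_i^0$. We apply Lemma A.1 with $q_i=q_i^p$ and $q_i'=q_i^0$.

**Step 1: bounded likelihood ratios.** Fix $i$ and let $\nu_i=\prod_{j\ne i}q_j^0\,\nu$. Let $q^\varnothing$ be the worker's strategy on the all-zero dataset. Let $\omega(v,z)$ be the projection of $q_i(z|D(v))/q^\varnothing(z)$ onto $[e^{-k},e^k]$, with $\omega=1$ where $q^\varnothing=0$.

The strategies $q_j^0$ are mixtures of honest behaviors. So group privacy, applied in both directions, gives
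$$\int\big|q_i(z|D(v))-\omega(v,z)q^\varnothing(z)\big|\,d\nu_i\le2\delta_b\qquad\text{for every }v .$$
Put $W_z(p)=\mathbb E_{v\sim\pi_p}\omega(v,z)$. The expectation over $p$ of the $i$th term of (6) is at most
$$4\delta_b+\int\mathbb E_p\big((1-a)W_z(p)-W_z(0)\big)_+\,q^\varnothing\,d\nu_i.\tag{11}$$

**Step 2: concentration.** Fix $z$, and let $\pi'\propto\omega(\cdot,z)\pi_p$. Then
$$\partial_j\log W_z(p)=\frac{\mathbb E_{\pi'}v_j-p_j}{1-p_j^2}.$$
Since $\pi'\le e^{2k}\pi_p$, inequality (9) shows that $\log W_z$ is $3\sqrt k$-Lipschitz on $[-\frac12,\frac12]^d$.

We can write $p_j=\rho\,\psi(\xi_j)$, which is a $\rho$-Lipschitz function of a standard Gaussian vector. So (F1) applies to $Y=\log W_z(p)-\mathbb E_p\log W_z(p)$, with $\varsigma^2=9k\rho^2$. By Jensen's inequality, $W_z(0)=\mathbb E_pW_z(p)\ge e^{\mathbb E_p\log W_z(p)}$. Hence (7) gives
$$\mathbb E_p\big((1-a)W_z(p)-W_z(0)\big)_+\le W_z(0)\,\mathbb E(e^{Y-a}-1)_+\le\frac{W_z(0)}{400n}.$$
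Moreover, $\int W_z(0)q^\varnothing d\nu_i\le1+2\delta_b$. Summing (11) over $i$ and using (8), the expectation of (6) is at most $0.01$. Under the attack, the pair $(p,Z)$ is thus within total variation $0.01$ of an independent pair.

**Step 3: the error.** Let $\hat p=(s\sqrt d/k)\hat\theta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. So a ball of radius $\rho\sqrt d/5$ has prior mass at most $(\sqrt{2\pi e}/10)^d\le\frac12$. It follows that $\|\hat p-p\|\ge\rho\sqrt d/5$ with probability at least $0.49$.

We discard three events:

- more than $f$ corruptions, of probability at most $0.1$;
- inadmissible datasets, of probability at most $e^{-d}\le0.01$;
- $\|\bar v_H-p\|>\rho\sqrt d/10$, of probability at most $200/(n\rho^2)\le0.1$, since $H$ is independent of the $v_i$.

With probability at least $0.28$, the execution is allowed by the model and $\|\hat\theta-\bar x_H\|\ge k\rho/(10s)$. ∎

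### A.6 Identical Means: Proof of Proposition 3.4

Work in $\mathbb R^{d'}$ with the lattice $\Lambda=\mathbb Z^{d'}/(2\sqrt{d'})$. The lattice point $[\theta]$ nearest to $\theta$ is within distance $\frac14$ of it. Let $\mathcal U$ be the set of lattice points in the unit ball. A volume comparison gives $|\mathcal U|\le11^{d'}\le\sqrt s$.

Any $t,t'\in\Lambda$ are joined by at most $\lceil2\|t-t'\|\rceil$ steps from $\mathcal U$. To see this, cut the segment into pieces of length at most $\frac12$ and round the endpoints.

**Datasets.** Given $t\in\Lambda$, each worker draws independent integers $h_u$, for $u\in\mathcal U$, with $\mathbb P(h_u=h)\propto e^{-\varepsilon|h|}$. It reserves $m_0=\lfloor m/(4|\mathcal U|)\rfloor$ positions for each $u$. These hold $\min\{|h_u|,m_0\}$ copies of $\mathrm{sgn}(h_u)u$, followed by zeros. The other $m'\ge3m/4$ positions all hold $(t-\sum_uh_uu)/m'$ if this vector lies in the unit ball, and zero otherwise.

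This defines a finite family of datasets. If $\|t\|\le m/2$ and all $|h_u|\le m_0$, the mean is exactly $t/m$. Let $q_i^t$ be the resulting strategy.

**Lipschitz likelihoods.** Replacing $(t,h_u)$ by $(t+u,h_u+1)$ changes at most one record. It changes the probability of the counts by a factor at most $e^\varepsilon$. So $q_i^{t+u}$ and $q_i^t$ are within a factor $e^{2\varepsilon}$ almost everywhere. Where they are positive, $g(\theta)=\log q_i^{[\theta]}(z)$ satisfies
$$|g(\theta)-g(\theta')|\le4\varepsilon(\|\theta-\theta'\|+1).$$
The function $g^\circ(\theta)=\inf_{\theta'}\{g(\theta')+4\varepsilon\|\theta-\theta'\|\}$ is then $4\varepsilon$-Lipschitz, and $g-4\varepsilon\le g^\circ\le g$.

**Attack.** Draw $\theta\sim\mathcal N(0,\rho^2I)$ with $\rho=a/(\varepsilon\sqrt{128\log(100n)})$. Apply Lemma A.1 with $q_i=q_i^{[\theta]}$ and $q_i'=\mathbb E_\theta q_i^{[\theta]}$. Since $4\varepsilon\le a/2$, Jensen's inequality gives $(1-a)q_i/q_i'\le e^{Y-a/2}$, where $Y=g^\circ-\mathbb Eg^\circ$. By (7) with $a/2$ in place of $a$, the expectation of (6) is at most $0.01$.

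A ball of radius $\rho\sqrt{d'}/4$ has prior mass at most $(\sqrt e/4)^{d'}\le\frac12$. The hypotheses give $\rho\sqrt{d'}\ge2$. So $\|m\hat\theta-[\theta]\|\ge\rho\sqrt{d'}/8$ with probability at least $0.49$.

All means equal $[\theta]/m$, except with probability $2n\sqrt s\,e^{-\sqrt s/4}+16d'/s^2$. This is at most $0.01$, because $s\ge(100n)^{40}$. After also discarding executions with more than $f$ corruptions, we get $\mathcal R\gtrsim\rho^2d'/m^2$. ∎

## B Robustness Analysis: Proof of Proposition 5.1

The squared error is at most $4$, and $e^{-d}\le e^{-K}\le(nm)^{-2}\le S$. We may therefore ignore events of probability $O(e^{-K})$. By Lemma 4.1, we may then assume that the honest messages are $y_i=\bar x_i+\sigma\xi_i$, with independent standard Gaussians $\xi_i$.

Write $\Delta_i=\bar x_i-\bar x_H$, so that $\sum_{i\in H}\Delta_i=0$. Let $\kappa=f/(n-f)\le\min\{2\alpha,1/(1+\eta)\}$.

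### B.1 Locate

Since $\mathcal V$ is a $\frac12$-net, $\|\theta^\circ-\bar x_H\|\le4\max_v|z_v-\langle v,\bar x_H\rangle|$.

**Case $\Gamma^2\ge\alpha$.** Clipping changes the expectation of an honest term by at most $\sigma e^{-K}$. By (F1) and a union bound, the honest part of every $z_v$ is within $O(\sigma\sqrt{d/n})$ of its expectation. The adversarial terms add an error of at most $\alpha(B+1)$. Since $K\le s$, we have $B^2\lesssim w^{-3}$. The squared error is therefore $O(w^{-3}S)$. Here $X\le\alpha^2\le S$, so the rule stops.

**Case $\Gamma^2<\alpha$.** Let $\bar B=\sqrt{B^2+\sigma^2}$ and $z=\langle v,\bar x_H\rangle+x\bar B$. The honest average of $\psi((\langle v,y_i\rangle-z)/B)$ has expectation
$$\frac1{|H|}\sum_{i\in H}\psi\big(\langle v,\Delta_i\rangle/\bar B-x\big)\le-\psi(x)+\Gamma^2/B^2,$$
by Taylor's theorem and $|\psi''|\le1$. For fixed $x$, (F1) bounds its deviation by $4\sigma\sqrt{d/n}/B$, simultaneously for all $v\in\mathcal V$. Choose $x$ so that
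$$\psi(x)=\kappa+\Gamma^2/B^2+4\sigma\sqrt{d/n}/B .$$
For large $C_1$, the right side is bounded away from $1$, so $x\lesssim\psi(x)$.

Each adversarial term is at most $1$. Hence the full sum is nonpositive at $z$, and $z_v\le z$. The other side is symmetric. This gives
$$\|\theta^\circ-\bar x_H\|\lesssim\alpha\sigma+\sigma\sqrt{d/n}+\sqrt\alpha\,\Gamma.\tag{12}$$
If $M<M_0$, then $X\lesssim S$, and (12) proves the proposition.

Otherwise, the definition of $M$ gives
$$d/n\le\alpha^2/M^8,\qquad\Gamma^2\le\alpha\sigma^2/M^8.\tag{13}$$
In particular, (12) is at most $C_2\alpha\sigma$.

### B.2 List

**The honest mean is plausible.** Let $A$ be an intersection of at most $M$ halfspaces. The function $\theta\mapsto\gamma_\theta(A)$ depends only on the projection of $\theta$ onto the span of their normals. Its second derivative in a unit direction $u$ is $\sigma^{-2}\mathbb E[\mathbf 1_A(\theta+\sigma\xi)(\langle u,\xi\rangle^2-1)]$, which is at most $\sigma^{-2}$ in absolute value. By Taylor's theorem and (13),
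$$\Big|\frac1{|H|}\sum_{i\in H}\gamma_{\bar x_i}(A)-\gamma_{\bar x_H}(A)\Big|\le\frac{M\Gamma^2}{\sigma^2}\le\frac\alpha{M^7}.$$
By (F3), the honest frequencies deviate from their expectations by $O(\sqrt{dM\log M/n})=O(\alpha/M^3)$, uniformly in $A$. Adversarial messages only increase the left side of (4). So $\bar x_H$ is plausible for large $M_0$. By maximality, some listed point $\theta^*$ is within $r$ of it.

**The list is short.** Suppose it contains $M$ points $\theta_1,\dots,\theta_M$. Their open Voronoi cells $A_j$ are disjoint intersections of fewer than $M$ halfspaces. Summing (4) over the pairs $(\theta_j,A_j)$ gives
$$\sum_j\gamma_{\theta_j}(A_j)\le\frac{1+\alpha}{1-\alpha}\le e^{4\alpha}.$$
The left side is the integral of the largest of the $M$ Gaussian densities. With $u_j=(\theta_j-\theta^\circ)/\sigma$, it equals
$$\mathbb E\exp\Big(\max_j\big\{\langle u_j,\xi\rangle-\tfrac12\|u_j\|^2\big\}\Big)\ge\exp\Big(\mathbb E\max_j\langle u_j,\xi\rangle-\tfrac12C_2^2\alpha^2\Big).$$
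By (F2), the expected maximum is $\Omega(C_3\alpha)$. This is a contradiction for large $C_3$. So the list has $N\le M^2$ pairs.

### B.3 Probe

Condition on the first round, and fix a pair with direction $u$. Let $z=\langle u,\bar x_H\rangle+x\lambda$ with $x>0$. Score each worker as follows:

- $0$ if it is not assigned to this pair;
- $-1$ if it is assigned, honest, and replies below $z$;
- $+1$ otherwise.

The scores are independent, because $H$ is fixed and adversarial replies do not enter them. If their sum is negative, then $\tilde z_u\le z$.

The expected sign of $t$ plus standard Laplace noise is $\mathrm{sgn}(t)(1-e^{-|t|})$, whose derivative is $1$-Lipschitz. So the expected sum is at most
$$\frac{n-f}N\big(\kappa-(1-e^{-x})+\Gamma^2/\lambda^2\big).$$
By Hoeffding's inequality, the sum exceeds its expectation by more than $2\sqrt{nd}$ with probability at most $e^{-2d}$. Outside this event, the sum is negative as soon as
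$$1-e^{-x}>\kappa+\Gamma^2/\lambda^2+4N\sqrt{d/n}.$$
By (13), the last two terms total at most $5\alpha/M^2$. For large $M_0$, the right side is $O(\alpha)$ and is bounded away from $1$. So some $x=O(\alpha)$ works.

Apply this on both sides to all pairs, noting that $2N\le e^d$. We obtain $\max_u|\tilde z_u-\langle u,\bar x_H\rangle|\lesssim\alpha\lambda\lesssim r$.

The objective of the final selection is thus $O(r)$ at $\theta^*$, and hence at the selected point. If these two points differ, the direction joining them was probed, so they are $O(r)$ apart. Therefore
$$\|R-\bar x_H\|^2\lesssim r^2\lesssim w^{-3}X/\log(e+X/S).\qquad∎$$

## C Privacy Analysis

### C.1 Proof of Lemma 4.1

Write $s=\varepsilon m$. The mean has sensitivity $2/m$. At least one of the following cases applies.

**Case $K'\ge\log(1/\delta)$.** Output a sample of $\mathcal N(\bar x,\sigma^2I)$. This is $(\varepsilon/2,\delta)$-DP whenever $\sigma>4\sqrt{2\log(1.25/\delta)}/s$ (Dwork and Roth, 2014, Theorem A.1), which holds here.

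**Case $K'\ge d$.** Let $\tau=5\sqrt{K'}$. Define $V(\xi)=\|\xi\|^2/2$ for $\|\xi\|\le\tau$, and $V(\xi)=\tau\|\xi\|-\tau^2/2$ otherwise. Output $\bar x+\sigma\xi$, where $\xi$ has density proportional to $e^{-V}$. Since $V$ is $\tau$-Lipschitz, the privacy loss is at most $2\tau/(m\sigma)\le\varepsilon/2$.

The function $(2\pi)^{-d/2}e^{-V}$ dominates the standard Gaussian density and equals it on $\|\xi\|\le\tau$. Elsewhere, $V(\xi)\ge\tau^2/4+\tau\|\xi\|_1/(4\sqrt d)$. So the excess mass, which bounds the total variation, is at most
$$e^{-\tau^2/4}\Big(\frac{8\sqrt d}{\tau\sqrt{2\pi}}\Big)^d\le e^{-6K'}.$$

**Case $K'\ge s$.** Let $\tau=s\sigma^2/8=128K'/s\ge128$. Output $y$ with density proportional to
$$\exp\Big(-\frac{\|y\|^2}{2\sigma^2}+\frac1{m\sigma^2}\sum_{j=1}^m\mathrm{clip}_\tau\langle y,x_j\rangle\Big).$$
One record changes the exponent by at most $2\tau/(m\sigma^2)=\varepsilon/4$. So the randomizer is $(\varepsilon/2,0)$-DP.

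Its density relative to $\mathcal N(\bar x,\sigma^2I)$ is proportional to $e^W$, where
$$|W|\le\frac1m\sum_jW_j,\qquad W_j=\frac{(|\langle y,x_j\rangle|-\tau)_+}{\sigma^2}.$$
Under that Gaussian, $|\langle y,x_j\rangle|\le1+\sigma|g_j|$ for a standard normal $g_j$. Put $t=(\tau-1)/\sigma\ge1/\sigma$. Then $e^{W_j}-1\le e^{t(|g_j|-t)}$. By convexity, the total variation is at most
$$\mathbb E|e^W-1|\le\max_j\mathbb E(e^{W_j}-1)\le2e^{-t^2/2}.$$
Finally, $t^2/2\ge127^2K'/2048\ge7K'$, so this is at most $e^{-6K'}$. ∎

### C.2 Proof of Theorem 4.1

Since $K\geq1$, we have $K/w\ge K+\log(1/w)\ge\min\{d,ws,\log(1/(w\delta))\}$. So Lemma 4.1 applies, and the first message of a step is $(w\varepsilon/2,w\delta)$-DP.

The probe has sensitivity $2/m$ and noise scale at least $32/(ws)$, so it is $(w\varepsilon/2,0)$-DP. Each step is therefore $(w\varepsilon,w\delta)$-DP. Since $\sum_tw_t\le1$, adaptive composition concludes the proof. ∎

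## D Convergence: Proof of Theorem 4.2

Write $F=\mathcal L_H$, with minimizer $\theta^\star$ and minimum $F^\star$. Let $g=CR_t$, $e=g-\nabla F(\theta_t)$ and $D=\|\theta^\star-\theta_t\|$. The point $\theta_{t+1}$ minimizes
$$Q(u)=\langle g,u-\theta_t\rangle+L\|u-\theta_t\|^2$$
over $\Theta$. By smoothness and Young's inequality,
$$F(\theta_{t+1})\le F(\theta_t)+Q(\theta_{t+1})+\|e\|^2/(2L).$$
Compare $\theta_{t+1}$ with $u=\theta_t+\zeta(\theta^\star-\theta_t)$. Strong convexity and Young's inequality give
$$Q(\theta_{t+1})\le Q(u)\le-\zeta\big(F(\theta_t)-F^\star\big)-\tfrac12\zeta\mu D^2+2L\zeta^2D^2+\|e\|^2/(4L).$$
The two terms in $D^2$ cancel. Hence
$$F(\theta_{t+1})-F^\star\le(1-\zeta)\big(F(\theta_t)-F^\star\big)+\|e\|^2/L .$$
Strong convexity and the gradient bound give $F(\theta_0)-F^\star\le C^2/(2\mu)$. Also, $(1-\zeta)/(1-\zeta/8)^3\le1-5\zeta/8$. Unrolling the recursion,
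$$\mathbb E F(\theta_T)-F^\star\le\frac{C^2}{2\mu}e^{-\zeta T}+\frac{C^2E}L\Big(\frac8\zeta\Big)^3\sum_{j\ge0}\Big(1-\frac{5\zeta}8\Big)^j\lesssim\frac{C^2}\mu\Big(e^{-\zeta T}+\frac{L^3}{\mu^3}E\Big).\qquad∎$$
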